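# Length Generalization at All but Finitely Many Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on finitely many short sequences will eventually meet, in a long context, distractors too rare to have appeared in training. One therefore expects every learner to have a horizon beyond which it fails. We examine this expectation in the *$k$-sparse planted correlations* model of Golowich et al. (2025), and find that it holds for attention but not for learning in general. Suppose that the relevant tokens are singled out by a key from a class of finite VC dimension. We show that a fixed number of short sequences then suffices for error $\epsilon$ at *every* test length outside $r$ windows, each of the form $[N,\,O(k\epsilon^{-1}\log(1/\epsilon))\,N]$. The number $r$ is a combinatorial parameter of the key class, which we call its *neighborliness*.

For $k=1$ and every key class, $r$ is exactly the optimal number of windows, and their width has the optimal dependence on $\epsilon$. For linear keys in dimension $D$, it equals $\lfloor D/2\rfloor$. In contrast, already for $D=2$, every learner that outputs sparse functional attention with position-independent or local relative scores can be made to fail at all sufficiently large lengths.

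## 1 Introduction

Language models are often run on contexts much longer than those they were trained on. Golowich et al. (2025) proposed a model of when this can succeed. In their model, the label depends on $k$ planted tokens hidden among independent background tokens, and the predictor attends to $k$-tuples of tokens. They prove that a minimizer of the *population* risk at short lengths remains accurate at a longer length $\bar L$, up to a factor polynomial in $\bar L$.

With a finite training sample, a new obstacle appears. A background token of probability $10^{-9}$ is absent from a modest training set, but it occurs in every long enough test sequence. If the learned key mistakes it for a planted token, then the predictor fails from that length onward. Moreover, the background may contain infinitely many kinds of ever rarer distractors. Existing guarantees avoid this obstacle by bounding the test length, or by restricting the vocabulary, weights or input distribution. This suggests a question that does not seem to have been asked: *given finitely many short sequences, at how many scales of test length must a learner fail?*

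**Contributions.** We show that the number of scales is finite, and we determine it.

- We define the *neighborliness* $r$ of a key class (Definition 3.4). It is at most the VC dimension, and it equals $\lfloor D/2\rfloor$ for linear keys in $\mathbb R^D$.
- We give a learner whose error is at most $\epsilon$ outside $r$ windows of bounded multiplicative width (Theorem 4.1). Training sequences of length $2k$ suffice. The learner needs neither locality nor position coupling, and it is never told which tokens were planted.
- For $k=1$, we show that no learner can manage with $r-1$ windows, whatever its sample size and training length (Theorem 4.2). For every $k$, there are classes attaining the bound.
- We show that attention itself does not enjoy such a guarantee. For $k=1$ and $r\ge1$, it can be made to fail at all large lengths, even though some attention head solves the task perfectly (Theorem 4.4).

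The learner recovers after each window because a long test sequence is itself a large sample of the background. A distractor is dangerous only near the length at which it first appears. We show that each such appearance uses up one of $r$ units of a potential.

**Related work.** The closest guarantees covering all test lengths are those of Izzo et al. (2025) and Henry et al. (2026). Their training lengths grow with the vocabulary size and with the weights or precision of the model. Our potential adapts an idea of Hanneke (2012) and Goel et al. (2023) from active learning and prediction with abstention. Appendix A gives a detailed comparison.

## 2 Preliminaries

This section recalls two definitions of Golowich et al. (2025). Let $\mathcal V$ be a possibly infinite set of tokens, and let $\mathcal Y$ be a convex label set of diameter at most $1$ in a norm $\|\cdot\|$. For a sequence $X$ and a set $S$ of positions, $X_S$ lists the tokens in $S$ from left to right, and $X_{-S}$ lists the others. Logarithms are natural. We assume the measurability conditions customary in VC theory, which are automatic for countable $\mathcal V$.

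### 2.1 Sparse planted correlations

An ensemble $\mathcal P=(\mathcal P_\ell)_{\ell\ge k}$ has *$k$-sparse planted correlations* if a sample $(X,Y)\sim\mathcal P_\ell$ is generated as follows. Independently draw a $k$-set $S^\star\subseteq[\ell]$ from a distribution $\mathcal Q^{\sf pos}_\ell$ and a tuple $Z\in\mathcal V^k$ from a distribution $\mathcal Q^{\sf voc}$. Then set
$$X_{S^\star}=Z,\qquad X_i\sim\mu\ \text{ independently for } i\notin S^\star,\qquad Y=g^\star(Z).$$
Here $\mathcal Q^{\sf voc}$, $\mu$ and $g^\star$ do not depend on $\ell$. We call $Z$ the *needle* and $X_{-S^\star}$ the *background*.

### 2.2 Sparse functional attention

A score function $g_0$ with values in $\mathbb R\cup\{-\infty\}$ and a value function $g_1:\mathcal V^k\to\mathcal Y$ define the *$k$-sparse functional attention* hypothesis
$$h_{g_0,g_1}(X)=\frac{\sum_{|S|=k}e^{g_0(S,X_S)}\,g_1(X_S)}{\sum_{|S|=k}e^{g_0(S,X_S)}}.$$
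If all scores are $-\infty$, the output is the uniform average of the values. The score is called:

- *local* if it is $-\infty$ whenever $\max S-\min S$ exceeds some constant;
- *relative* if it is unchanged by shifts of $S$;
- *position-independent* if it depends only on $X_S$.

To a position-independent score we associate its *key* $K=\{x\in\mathcal V^k: g_0(x)>-\infty\}$. We say that $K$ *accepts* its elements and *rejects* all other tuples. In a sequence $X$, it accepts the set $S$ if $X_S\in K$.

## 3 Theoretical model

**Basic setup.** Fix a class $\mathcal K$ of keys and a class $\mathcal G^{\sf val}$ of value functions. We assume that $\mathcal G^{\sf val}$ is learnable in the ordinary sense. That is, for every $\gamma>0$, some algorithm uses $n_{\sf val}(\gamma)$ pairs $(Z,g^\star(Z))$ to produce $\hat g$ with $\mathbb E\|\hat g(Z)-g^\star(Z)\|\le\gamma$, for every law of $Z$ and every $g^\star\in\mathcal G^{\sf val}$.

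**Definition 3.1 (Failure set).** An *$(n,L)$-learner* receives $n$ independent labeled samples from $\mathcal P$, at prescribed lengths of at most $L$. It outputs a possibly random predictor $\hat h$ defined on sequences of all lengths. Its risk at length $\bar L$ and its *failure set* are
$$R(\bar L)=\mathbb E\|\hat h(X)-Y\|,\qquad \mathrm{Fail}_\epsilon=\{\bar L\ge k: R(\bar L)>\epsilon\},$$
where the expectation is over training and over $(X,Y)\sim\mathcal P_{\bar L}$. A *window of width $w$* is an interval $[N,wN]$.

### 3.1 Distributional assumptions

Fix $L\ge2k$ and $\eta\ge1$. An ensemble with $k$-sparse planted correlations is *admissible* if it satisfies the following two assumptions.

**Assumption 3.2 (Strong realizability).** We have $g^\star\in\mathcal G^{\sf val}$, and some $K^\star\in\mathcal K$ accepts $S^\star$ and no other set, almost surely under $\mathcal P_L$.

**Assumption 3.3 (Coverage in training).** For $\ell\in\{L-1,L\}$ and every $k$-set $S\subseteq[\ell]$, we have $\eta^{-1}\le\binom{\ell}{k}\mathcal Q^{\sf pos}_\ell(S)\le\eta$.

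Strong realizability with position-independent keys is the setting in which Golowich et al. analyze position coupling (their Assumption D.1 and Proposition D.2). Remark C.6 treats the approximate version. At all other lengths, the distribution of planted positions is arbitrary.

The basic case is that of *linear keys*: $k=1$, $\mathcal V=\mathbb R^D$, and $\mathcal K$ consists of the open and closed halfspaces. The condition on $K^\star$ then says that some hard attention head, $\arg\max_i\langle v,X_i\rangle$, almost surely selects the needle alone.

**Simple example: retrieval with exceptions.** Let $k=1$, $\mathcal V=\mathbb N\cup\{\bot\}$ and
$$\mathcal K_r=\{\mathbb N\setminus F: |F|\le r\}.$$
Take $r=1$. Let the needle be uniform on a huge set of integers. Let each background token be $\bot$, except that with tiny probability $p$ it is one exceptional integer $b$.

When $\bar L\ll1/p$, the needle is usually the only integer present. When $\bar L\approx1/p$, the sequence often contains two integers, neither seen in training, and no learner can tell which is the needle. When $\bar L\gg1/p$, the integer $b$ gives itself away by repeating. So the task is hard in just one window. For general classes, tokens need never repeat, and a different argument is required.

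### 3.2 Defining neighborliness

The next definition measures how many independent exceptions a class can hide.

**Definition 3.4 (Neighborliness).** An *$(r,M)$-configuration* for $\mathcal K$ consists of an *anchor* $x_0\in\mathcal V^k$ and disjoint sets $A_1,\dots,A_r\subseteq\mathcal V^k$ of size $M\ge2$ with the following property. For every $(b_1,\dots,b_r)\in A_1\times\dots\times A_r$, some key rejects $x_0,b_1,\dots,b_r$ and accepts all other points of $A_1\cup\dots\cup A_r$.

The *neighborliness* $\mathrm{nb}(\mathcal K)$ is the supremum of those $r$ for which $(r,M)$-configurations exist for every $M$. It is $0$ if there is no such $r$.

For example, $\mathrm{nb}(\mathcal K_r)=r$. The name comes from neighborly polytopes, which supply the configurations for halfspaces.

**Proposition 3.5.** We have $\mathrm{nb}(\mathcal K)\le\mathrm{VC}(\mathcal K)$, and one is finite if and only if the other is. Halfspaces in $\mathbb R^D$ have neighborliness $\lfloor D/2\rfloor$.

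## 4 Theoretical results: counting the scales at which length generalization fails

Our main result bounds the failure set of one learner across all test lengths.

**Theorem 4.1 (Length generalization outside $r$ windows).** Suppose that $\mathrm{VC}(\mathcal K)\le d$ for an integer $d\ge1$, and let $r=\mathrm{nb}(\mathcal K)$. For every $L\ge2k$, $\eta\ge1$ and $\epsilon\in(0,1)$, there are an integer $n$ and an $(n,L)$-learner such that, on every admissible ensemble, $\mathrm{Fail}_\epsilon$ is covered by $r$ windows of width
$$w=2k\left\lceil\frac8\epsilon\log\frac8\epsilon\right\rceil .$$
For fixed $\mathcal K$, the sample size $n$ is polynomial in $L$, $\eta$, $1/\epsilon$ and $n_{\sf val}(\epsilon/8)$. If $2d-1$ windows are allowed, then $n$ is bounded by a universal polynomial in these quantities and $d$.

The locations of the windows depend on the ensemble, but their number and width do not. In particular, $\limsup_{\bar L\to\infty}R(\bar L)\le\epsilon$ on every admissible ensemble, from a sample size that does not depend on the ensemble.

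**Overview of the learner.** The learner first recovers the needles of its training sequences. At test time, it considers each $k$-set $S$ as a candidate and supposes that the rest of the sequence is background. It then measures, by an integer *level*, how many typical training needles the keys consistent with this supposition can still reject at once. It selects the candidate of highest average level.

A key that supports a wrong candidate must reject the true needle. The true needle is exchangeable with the training needles, so rejecting it costs one level. A wrong candidate can therefore win only if discarding a few background tokens restores a whole level. The level decreases as the background grows, and it has only $r$ units to lose. This confines the errors to $r$ windows. The proof is in Appendix C.

### 4.1 On the necessity of the windows

**Theorem 4.2 (Matching lower bound).** Let $k=1$ and $\mathcal Y=[0,1]$, and let $r$ be an integer with $1\le r\le\mathrm{nb}(\mathcal K)$. There is a function $g^\star$ such that the following holds with $\mathcal G^{\sf val}=\{g^\star\}$. For every $(n,L)$-learner, every $0<\epsilon\le1/(400r)$ and every $W\ge1$, there is an admissible ensemble with uniform planted positions for which $\mathrm{Fail}_\epsilon$ contains lengths $\ell_1^-<\ell_1^+<\dots<\ell_r^-<\ell_r^+$ satisfying
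$$\frac{\ell_j^+}{\ell_j^-}\ge\frac{\log(1/(100r\epsilon))}{400r\epsilon},\qquad \frac{\ell_{j+1}^-}{\ell_j^+}>W. \tag{1}$$
For all $k,r\ge1$, the same conclusion holds for some class of keys on $k$-tuples with neighborliness $r$.

Since $W$ is arbitrary, $r-1$ windows of bounded width never suffice. With $r$ windows, the width must be $\Omega_r(\epsilon^{-1}\log(1/\epsilon))$.

Define the *window number* of $\mathcal K$ to be the least $t$ with the following property: for every learnable value class and every $\epsilon>0$, some learner confines $\mathrm{Fail}_\epsilon$ to $t$ windows of uniformly bounded width on all admissible ensembles. Theorems 4.1 and 4.2 and Proposition 3.5 determine it.

**Corollary 4.3.** For $k=1$, the window number of every key class equals its neighborliness. In particular:

1. Length generalization at all lengths is possible if and only if $\mathrm{nb}(\mathcal K)=0$.
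2. The window number is finite if and only if $\mathrm{VC}(\mathcal K)$ is finite.
3. Linear keys in $\mathbb R^D$ have window number $\lfloor D/2\rfloor$.

Thus additional data can move the windows, but cannot remove any of them in the worst case.

### 4.2 Attention has a horizon

Our learner uses the whole test sequence to score each candidate. Attention scores each tuple separately, and this prevents it from recovering.

**Theorem 4.4.** Let $k=1$ and $\mathrm{nb}(\mathcal K)\ge1$, and take $g^\star$ from Theorem 4.2 with $r=1$. Consider an $(n,L)$-learner that always outputs a sparse functional attention hypothesis whose score is either position-independent, or local and relative. The sparsity, scores and values of this hypothesis are otherwise arbitrary. Then some admissible ensemble satisfies
$$\liminf_{\bar L\to\infty}R(\bar L)\ge\frac1{25}.$$

This applies to linear keys in the plane, where Theorem 4.1 gives a single window. The condition $\mathrm{nb}(\mathcal K)\ge1$ is necessary (Remark C.7).

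**Remark 4.5 (Scope).** For $k\ge2$, we show that the bound of Theorem 4.1 is attained by some classes, and we do not claim that it is attained by all. The lower bounds use more possible needles than there are training samples, as happens when tokens are embedding vectors. A fixed finite vocabulary has neighborliness $0$, but the sample size needed for zero windows may then grow with the vocabulary. The guarantee of $2d-1$ windows has no such dependence. We have not tried to optimize the polynomials in Theorem 4.1.

## A Related work

### A.1 Theoretical guarantees for length generalization

Golowich et al. (2025) bound the test error of a population risk minimizer by $\mathrm{poly}(\bar L)$ times the realizability error, assuming either locality or a position coupling. Any bound that multiplies a positive training error by a factor tending to infinity with $\bar L$ is eventually vacuous. Theorem 4.4 shows that, from finite samples, no sharper analysis of their hypothesis class can avoid this.

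Huang et al. (2025) prove length generalization in the limit for an idealized inference procedure. Yang et al. (2026) show that the required training length is uncomputable in general. Izzo et al. (2025) give explicit training lengths for one- and two-layer transformers in terms of norms, margins and vocabulary size. Henry et al. (2026) bound sample size and training length together for fixed-precision transformers. Their main theorem concerns uniformly random strings, and its training length is at least the alphabet size times the height of an associated automaton.

These works treat richer architectures than we do, and they seek accuracy at every length. We allow arbitrary vocabularies and background distributions at training length $2k$. In that generality, Theorem 4.2 rules out accuracy at every length, and Theorem 4.1 identifies what is achievable instead.

Veličković et al. (2025) show that softmax attention with bounded logits disperses on long inputs. The proof of Theorem 4.4 uses the same dilution. However, it allows scores of $-\infty$, so a perfect head exists and the obstruction is statistical.

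### A.2 Learning theory and combinatorics

Having neighborliness zero is a one-sided variant of having finite star number (Hanneke and Yang, 2015). In that case the closure algorithm of Natarajan (1987) already works. The configurations of Definition 3.4 resemble the patterns that define dp-rank in model theory; see Guingona and Hill (2014). Goldwasser et al. (2020) use unlabeled test data to cope with distribution shift, and the trace count in Lemma C.1 is standard in multi-instance learning (Sabato and Tishby, 2012).

The closest technique is that of Hanneke (2012) and Goel et al. (2023). They rank a version space by the largest $j$ for which it shatters $j$ random points with appreciable probability. Edelman and Goel (2026) study empirical potentials of this kind. Our level is a one-sided empirical version of their idea. Their learners obtain labels as they proceed, whereas ours must find the needle in a single unlabeled sequence. The new steps are the comparison between candidates (Lemma C.3), the averaging that charges almost a full unit to each window, and the matching lower bound. The amplification step in Lemma C.5 is the argument of Bollobás and Thomason (1987).

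## B Additional preliminaries

### B.1 Cited results

We use four standard facts.

- **Sauer–Shelah.** A class of VC dimension at most $d$ has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ if $m\ge d\ge1$.
- **Blumer et al. (1989).** Suppose that a class of events has at most $G$ traces on any $2n$ points, and that $n\ge8/\tau$. The probability that some event of probability greater than $\tau$ contains none of $n$ i.i.d. samples is at most $2G\,2^{-\tau n/2}$.
- **Erdős (1964).** For all $s,M$ there are $C,c>0$ such that every $s$-uniform hypergraph with $m$ vertices and more than $Cm^{s-c}$ edges contains a complete $s$-partite hypergraph with parts of size $M$.
- **Clarkson and Shor (1989).** Fix $D$ and $j$. Among $m$ points in general position in $\mathbb R^D$, the number of $j$-sets that a hyperplane separates from the remaining points is $O(m^{\lfloor D/2\rfloor})$.

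### B.2 Properties of neighborliness

*Proof of Proposition 3.5.* Choosing one point from each part of an $(r,2)$-configuration gives a shattered set of size $r$. Conversely, a shattered set of size $rM+1$ carries an $(r,M)$-configuration. This proves the first sentence.

For halfspaces, a $(j,M)$-configuration gives $M^j$ separable $j$-sets among $jM$ points. We may make all the separations strict and then perturb the points into general position. Letting $M\to\infty$, the Clarkson–Shor bound forces $j\le\lfloor D/2\rfloor$.

For the converse, let $r=\lfloor D/2\rfloor\ge1$. As in Gale (1963), take the points $(t,t^2,\dots,t^{2r})$ for $t\in[rM]$, with a zero appended if $D$ is odd. Split them into $r$ parts of size $M$. Given distinct $t_1,\dots,t_r\in[rM]$, the polynomial $\prod_j(t-t_j)^2-\frac12$ is an affine function of these points, and it is negative exactly at $t_1,\dots,t_r$. Its coefficient on coordinate $2r$ is $1$. Hence all of these finitely many affine functions are negative at $x_0=-Ce_{2r}$ when $C$ is large. Their nonnegative halfspaces are the required keys. ∎

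For $\mathbf z=(z_1,\dots,z_m)\in(\mathcal V^k)^m$, write $\mathrm{miss}_{\mathbf z}(K)=\{i\in[m]:z_i\notin K\}$. Let $\Pi_s(m)$ be the maximum, over $\mathbf z$ and $a\in\mathcal V^k$, of the number of $s$-element sets in
$$\{\mathrm{miss}_{\mathbf z}(K): K\in\mathcal K,\ a\notin K\}.$$

**Lemma B.1.** Let $r,d$ be as in Theorem 4.1, and let $\alpha\in(0,1)$. Consider the conditions
$$m\ge2/\alpha^2,\qquad \Pi_s(m)<\alpha^s\binom ms. \tag{2}$$
For $s=r+1$, they hold for some $m$ that is polynomial in $1/\alpha$ when $\mathcal K$ is fixed. For $s=2d$, they hold with $m=\lceil11d/\alpha^2\rceil$.

*Proof.* Let $s=r+1$, and choose $M\ge2$ for which there is no $(s,M)$-configuration. Suppose that, for some $a$ and $\mathbf z$, the $s$-element miss sets contained a complete $s$-partite hypergraph with parts of size $M$. Any two of its vertices are separated by one of its edges, so the corresponding tuples $z_i$ are distinct. They would then form an $(s,M)$-configuration with anchor $a$, a contradiction. Erdős's theorem therefore gives $\Pi_s(m)\le Cm^{s-c}$, and the first claim follows from $\binom ms\ge(m/s)^s$.

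For $s=2d$, Sauer–Shelah gives
$$\alpha^{2d}\binom m{2d}\ge\Big(\frac{\alpha^2m}{4d}\Big)^d\Big(\frac md\Big)^d>\Big(\frac{em}d\Big)^d\ge\Pi_{2d}(m).\qquad∎$$

## C Proofs for length generalization

### C.1 The learner

Take $s=r+1$ or $s=2d$. We will obtain $s-1$ windows. Set
$$\gamma=\epsilon/8,\qquad \alpha=\gamma/(8s^2),$$
and choose $m$ satisfying (2). Note that $s^2/m\le\alpha$.

**Decoys.** Let $z\in\mathcal V^k$, and let $B$ be a finite list of tokens. A *decoy* is a $k$-tuple formed by interleaving a subsequence of $z$ of length less than $k$ with entries of $B$. The entries of $z$ keep their order. The entries of $B$ are taken at distinct indices, in any order. Write $\mathcal D(z,B)$ for the set of decoys. For $a\in\mathcal V^k$ and $\mathbf z\in(\mathcal V^k)^m$, define
$$\mathcal F(a,\mathbf z;B)=\big\{\mathrm{miss}_{\mathbf z}(K):\ K\in\mathcal K,\ a\notin K,\ K\cap\mathcal D(z_i,B)=\emptyset\ \text{ for all } i\in[m]\big\}.$$
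This family does not depend on the order of $B$, and it can only shrink when tokens are added to $B$.

**Levels.** For a family $\mathcal A$ of subsets of $[m]$, let $f_j(\mathcal A)$ be its number of $j$-element members. Put $\theta_j=\alpha^j\binom mj$. For $c\in\{\frac12,1\}$, let $\mathrm{lev}_c(\mathcal A)$ be the least $j\in\{0,\dots,s-1\}$ with $f_j(\mathcal A)<c\,\theta_j$, or $s$ if there is none. The level is nondecreasing in $\mathcal A$. Define the *deletion* and the *link* of an index $i$ by
$$\mathrm{del}_i\mathcal A=\{A\in\mathcal A:i\notin A\},\qquad \mathrm{lk}_i\mathcal A=\{A\setminus\{i\}: i\in A\in\mathcal A\}.$$

**Training.** Let $n_1=m^2+n_{\sf val}(\gamma)$.

1. Obtain a key $\hat K$ from Lemma C.1 below, with $\tau=\gamma/n_1$. Draw $n_1$ fresh samples of length $L$. In each, treat the unique set accepted by $\hat K$ as the planted set. If no such key or set exists, proceed arbitrarily.
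2. Use $n_{\sf val}(\gamma)$ of the resulting labeled needles to learn $\hat g$.
3. Split the other $m^2$ sequences into $m$ blocks of size $m$. From the first $m-1$ sequences of block $t$, keep the needles $z^t_1,\dots,z^t_{m-1}$. From the last sequence, keep the tuple $a^t$ on the lexicographically first non-planted $k$-set.

**Prediction.** Given a test sequence $X$, compute for each $k$-set $S$
$$\mathcal C_t(S)=\mathrm{del}_m\,\mathcal F\big(a^t,(z_1^t,\dots,z_{m-1}^t,X_S);X_{-S}\big),\qquad \sigma(S)=\frac1m\sum_{t=1}^m\mathrm{lev}_{1/2}(\mathcal C_t(S)).$$
Let $\hat S$ be the lexicographically first maximizer of $\sigma$, and output $\hat g(X_{\hat S})$.

### C.2 Proof of Theorem 4.1

We use Lemmas C.1–C.5, which are proved afterwards. The sample size bounds follow from Lemmas B.1 and C.1.

With probability at least $1-\gamma$, the first training step locates all $n_1$ planted sets correctly. At a cost of $\gamma$ in risk, we may therefore analyze the learner that is handed the true planted sets. For that learner, the loss of $\hat g$ on the true test needle contributes at most another $\gamma$. It remains to show that
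$$\Pr[\hat S\ne S^\star]\le6\gamma \tag{3}$$
at all lengths outside $s-1$ windows of width $w$.

**Step 1: the potential.** Let $Z$ be the test needle. For a list $B$, put
$$\mathcal F_t(B)=\mathcal F\big(a^t,(z^t_1,\dots,z^t_{m-1},Z);B\big),\qquad \Lambda(B)=\frac1m\sum_{t=1}^m\mathrm{lev}_1(\mathcal F_t(B)).$$
Let $\lambda(B)$ be the expectation of $\Lambda(B)$ over the training data and $Z$, with $B$ held fixed. Then $\lambda$ is a deterministic function that does not depend on the test length. It is symmetric in the entries of $B$, and it does not increase when tokens are added.

Suppose that $B$ is i.i.d. from $\mu$, independently of the needles. By Lemma C.2, the key $K^\star$ almost surely witnesses $\emptyset\in\mathcal F_t(B)$. Hence $\lambda(B)\in[1,s]$ almost surely. Also, (2) gives $f_s(\mathcal F_t(B))<\theta_s$. So Lemma C.4 applies to $\mathcal F_t(B)$.

**Step 2: concentration.** Fix $B$. The variable $\phi=\mathrm{lev}_1(\mathcal F_1(B))$ has variance $v\le s^2/4$, and it is symmetric in its $m$ i.i.d. needles. Its centered conditional expectations given the individual needles are projections onto mutually orthogonal subspaces, and they have equal norms. Bessel's inequality gives $\mathrm{Var}(\mathbb E[\phi\mid Z])\le v/m$.

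Given $Z$, the $m$ summands of $\Lambda(B)$ are i.i.d. The law of total variance therefore gives $\mathrm{Var}\,\Lambda(B)\le2v/m$. Using $m\ge2/\alpha^2$, we obtain
$$\mathbb E|\Lambda(B)-\lambda(B)|\le s\alpha/2. \tag{4}$$

**Step 3: an error forces a drop in the potential.** Let the test length be $\bar L=N+k$, and put $N'=\lfloor N/(2k)\rfloor$. For the analysis only, draw a uniformly random set $I$ of $N'$ background positions. Write $B=X_{-S^\star}$ and $B'=X_I$. The set $\hat S$ has $k$ elements and is chosen without reference to $I$. Conditionally on all the data, it meets $I$ with probability at most $1/2$. Thus
$$\Pr[\hat S\ne S^\star]\le2\Pr[\hat S\ne S^\star,\ \hat S\cap I=\emptyset]. \tag{5}$$

Let $\beta_1$ and $\beta_2$ be the fractions of blocks $t$ that violate, respectively,
$$\mathrm{lev}_{1/2}(\mathrm{del}_m\mathcal F_t(B))\ge\mathrm{lev}_1(\mathcal F_t(B)),\qquad \mathrm{lev}_{1/2}(\mathrm{lk}_m\mathcal F_t(B'))\le\mathrm{lev}_1(\mathcal F_t(B'))-1 .$$
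Given $a^t$, $B$ and $B'$, the $m$ needles defining $\mathcal F_t$ are i.i.d. So the probability of each violation is unchanged if the index $m$ is replaced by a uniformly random index. Lemma C.4 gives $\mathbb E\beta_1\le\alpha$ and $\mathbb E\beta_2\le2\alpha$.

For the true candidate, $\mathcal C_t(S^\star)=\mathrm{del}_m\mathcal F_t(B)$, and therefore
$$\sigma(S^\star)\ge\Lambda(B)-s\beta_1.$$
For every $S\ne S^\star$ disjoint from $I$, Lemma C.3 gives $\mathcal C_t(S)\subseteq\mathrm{lk}_m\mathcal F_t(B')$, and therefore
$$\sigma(S)\le\Lambda(B')-1+s\beta_2 .$$
This holds for all such $S$ simultaneously, so no union bound over candidates is needed.

On the event on the right of (5), we have $\sigma(\hat S)\ge\sigma(S^\star)$. The last two displays then imply $\lambda(B')-\lambda(B)\ge1-\xi$, where
$$\xi=s\beta_1+s\beta_2+|\Lambda(B)-\lambda(B)|+|\Lambda(B')-\lambda(B')|.$$
By (4), $\mathbb E\xi\le4s\alpha$. Markov's inequality gives $\Pr[\xi\ge1/(2s)]\le8s^2\alpha=\gamma$. Consequently,
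$$\Pr[\hat S\ne S^\star]\le2\gamma+2\Pr\Big[\lambda(B')-\lambda(B)>1-\frac1{2s}\Big]. \tag{6}$$

**Step 4: counting the drops.** Since $\lambda$ is symmetric, $(\lambda(B'),\lambda(B))$ has the law of the pair $(\lambda_{N'},\lambda_N)$ in Lemma C.5. By that lemma, the probability on the right of (6) is at most $2\gamma$ unless $N$ lies in one of at most $s-1$ intervals $[N_i,wN_i)$. The corresponding test lengths lie in the windows $[N_i+k,\,w(N_i+k)]$. This proves (3). ∎

### C.3 Supporting lemmas

**Lemma C.1 (Locating the training needles).** For every $\tau\in(0,1)$, one can use $\mathrm{poly}(d,L,\eta,1/\tau)$ unlabeled sequences of lengths $L-1$ and $L$ to find a key $\hat K$ with the following property. With probability at least $1-\tau$ over $\hat K$ and a fresh sample from $\mathcal P_L$, the key $\hat K$ accepts $S^\star$ and no other set.

*Proof.* Draw $n_0$ sequences of each length. Choose any $\hat K\in\mathcal K$ that accepts exactly one set in each of them. By Lemma C.2, $K^\star$ almost surely qualifies.

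Let $e_\ell(K)$ be the probability under $\mathcal P_\ell$ that $K$ does not accept exactly one set, and put $\tau'=\tau/(4\eta^2L)$. A sequence contains at most $L^k$ tuples, so the corresponding events have at most $(2n_0L^k+1)^d$ traces on $2n_0$ sequences. By the bound of Blumer et al., a polynomial $n_0$ ensures $e_{L-1}(\hat K),e_L(\hat K)\le\tau'$ with probability at least $1-\tau/2$.

Fix such a $\hat K$. Let $E$ be the event that it accepts exactly one set and that this set differs from $S^\star$. Let $\mathcal U_\ell$ denote $\mathcal P_\ell$ with the planted positions made uniform. Deleting a uniformly random background position from a sample of $\mathcal U_L$ gives a sample of $\mathcal U_{L-1}$.

On $E$, the accepted set contains a background position. That position is deleted with probability at least $1/L$, and then no accepted set remains. By Assumption 3.3,
$$\mathcal P_L(E)\le\eta\,\mathcal U_L(E)\le\eta L\,\mathcal U_{L-1}(\text{no set is accepted})\le\eta^2L\tau'.$$
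The total failure probability is at most $\tau/2+\tau'+\eta^2L\tau'\le\tau$. ∎

**Lemma C.2 (The true key rejects decoys).** Let $Z\sim\mathcal Q^{\sf voc}$, and let $B$ be an independent finite i.i.d. sample from $\mu$. Almost surely, $Z\in K^\star$ and $K^\star\cap\mathcal D(Z,B)=\emptyset$.

*Proof.* The first claim is part of Assumption 3.2. For the second, fix one of the finitely many ways of forming a decoy. It uses $j$ background entries, where $1\le j\le k$. Insert the $j$ omitted entries of $Z$ so that $Z$ appears in order, and pad with fresh background tokens to length $L$. This is possible because $L\ge2k$.

The resulting sequence has the law of $X\sim\mathcal P_L$ conditioned on a particular value of $S^\star$. That value has positive probability by Assumption 3.3. The decoy occupies a different set, so it is almost surely rejected. ∎

**Lemma C.3 (Wrong candidates lie in the link).** If $S\ne S^\star$ and $I$ is disjoint from $S\cup S^\star$, then $\mathcal C_t(S)\subseteq\mathrm{lk}_m\mathcal F_t(X_I)$.

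*Proof.* We first show that
$$\{Z\}\cup\mathcal D(Z,X_I)\subseteq\mathcal D(X_S,X_{-S}). \tag{7}$$
A tuple on the left lists the tokens at $k$ distinct positions of $S^\star\cup I$, with the positions from $S^\star$ in increasing order. Those of its positions that lie in $S$ belong to $S\cap S^\star$. Hence there are fewer than $k$ of them, and they appear in increasing order. This proves (7).

Now let $K$ witness $A\in\mathcal C_t(S)$. By (7), $K$ rejects $Z$ and all of $\mathcal D(Z,X_I)$. It also rejects $a^t$, and it rejects $\mathcal D(z^t_i,X_I)\subseteq\mathcal D(z_i^t,X_{-S})$ for each $i<m$. So $K$ witnesses $A\cup\{m\}\in\mathcal F_t(X_I)$. ∎

**Lemma C.4 (Deletions keep the level, and links lower it).** Suppose that $\emptyset\in\mathcal A$ and $f_s(\mathcal A)<\theta_s$. Let $j=\mathrm{lev}_1(\mathcal A)$, and let $i$ be uniform on $[m]$. Then
$$\Pr[\mathrm{lev}_{1/2}(\mathrm{del}_i\mathcal A)<j]\le\alpha,\qquad \Pr[\mathrm{lev}_{1/2}(\mathrm{lk}_i\mathcal A)\ge j]\le2\alpha .$$

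*Proof.* The hypotheses give $j\ge1$ and $f_j(\mathcal A)<\theta_j$. Also, $f_q(\mathcal A)\ge\theta_q$ for all $q<j$.

For $q<j$, the expected fraction of the $q$-sets of $\mathcal A$ that contain $i$ is $q/m$. By Markov's inequality, deletion removes more than half of them with probability at most $2q/m$. Summing over $q<j$ bounds the first probability by $s^2/m\le\alpha$.

For the link, double counting gives
$$\mathbb E f_{j-1}(\mathrm{lk}_i\mathcal A)=\frac jm f_j(\mathcal A)<\frac jm\theta_j\le\alpha\,\theta_{j-1}.$$
A level of at least $j$ requires $f_{j-1}(\mathrm{lk}_i\mathcal A)\ge\theta_{j-1}/2$. By Markov's inequality, this has probability at most $2\alpha$. ∎

**Lemma C.5 (A monotone potential drops in few windows).** Let $\lambda$ be a symmetric function of finite lists that does not increase when entries are added. Let $B_1,B_2,\dots$ be i.i.d., and suppose that $\lambda_N:=\lambda(B_1,\dots,B_N)\in[1,s]$ almost surely for every $N\ge0$. Call $N$ *bad* if
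$$\Pr\Big[\lambda_{N'}-\lambda_N>1-\frac1{2s}\Big]>2\gamma,\qquad\text{where } N'=\lfloor N/(2k)\rfloor .$$
Then the bad integers are covered by at most $s-1$ intervals $[N_i,wN_i)$.

*Proof.* Put $q=\lceil\gamma^{-1}\log\gamma^{-1}\rceil$, so that $w=2kq$. Define the quantiles
$$u(N)=\min\{x:\Pr[\lambda_N>x]\le\gamma\},\qquad l(N)=\min\{x:\Pr[\lambda_N\le x]\ge\gamma\}.$$
Both lie in $[1,s]$. With probability at least $1-2\gamma$, we have $\lambda_{N'}\le u(N')$ and $\lambda_N\ge l(N)$. Hence every bad $N$ satisfies
$$u(N')-l(N)>1-\frac1{2s}. \tag{8}$$

If $M\ge qN$, then a list of length $M$ contains $q$ independent lists of length $N$. By monotonicity, $\Pr[\lambda_M>l(N)]\le(1-\gamma)^q\le\gamma$. That is,
$$u(M)\le l(N)\qquad\text{whenever } M\ge qN. \tag{9}$$

Note that $0$ is not bad. Let $N_1$ be the least bad integer, and let $N_{i+1}$ be the least bad integer that is at least $wN_i$, for as long as these exist. The intervals $[N_i,wN_i)$ cover all bad integers, and $N_{i+1}'\ge qN_i$. If $N_s$ existed, then (8) and (9) would give
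$$s-\frac12<\sum_{i=1}^s\big(u(N_i')-l(N_i)\big)\le u(N_1')-l(N_s)\le s-1,$$
a contradiction. ∎

**Remark C.6 (Approximate realizability).** Suppose that planted positions are uniform at every length. Suppose also that, at every length and with probability at least $1-\delta$, a key $K^\star\in\mathcal K$ accepts exactly $S^\star$ and a function $g_1^\star\in\mathcal G^{\sf val}$ returns the label. Then Theorem 4.1 holds with $\mathrm{Fail}_{\epsilon+(n+1)\delta}$ in place of $\mathrm{Fail}_\epsilon$.

To see this, call a needle $z$ *good* if $z\in K^\star$, $g_1^\star(z)=g^\star(z)$, and all its decoys are almost surely rejected. If some decoy pattern is accepted with positive probability, then the conditional failure probability given $Z=z$ tends to $1$ with the length. Indeed, all $k+1$ gaps around the planted positions tend to infinity in probability, so the sequence contains unboundedly many independent copies of that pattern. Hence $\mathcal Q^{\sf voc}$ gives good needles mass at least $1-\delta$. Conditioning on them yields an admissible ensemble, and it changes the law of each of the $n+1$ sequences by at most $\delta$ in total variation.

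**Remark C.7 (Neighborliness zero).** If $\mathrm{nb}(\mathcal K)=0$, an attention hypothesis suffices at all lengths. Intersect all keys that reject $a^1$ and accept $z^1_1,\dots,z^1_{m-1}$. Use score $0$ on this intersection and $-\infty$ elsewhere, with values $\hat g$. The intersection is contained in $K^\star$, so it accepts no decoy. By exchangeability, it rejects the test needle with probability at most $\Pi_1(m)/m<\alpha$. The risk is thus at most $2\gamma+\alpha\le\epsilon$ at every length.

## D Proofs of the lower bounds

### D.1 Proof of Theorem 4.2

**The label function.** A configuration remains a configuration when its parts are shrunk to a common smaller size. We can therefore choose $(r,M)$-configurations for $M=4,8,12,\dots$ in turn, each with parts that avoid the finitely many points already used. Define $g^\star$ so that each of the labels $0,\frac13,\frac23,1$ occupies a quarter of each part. Set $g^\star=0$ elsewhere.

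**The ensembles.** Put $\rho=100r\epsilon\le1/4$, $x^-=3\rho$ and $x^+=\log(1/\rho)$. Both $x=x^-$ and $x=x^+$ satisfy $xe^{-x}\ge\rho$. Take one of the chosen configurations with $(n+1)/M\le\epsilon/3$, and write $U=A_1\cup\dots\cup A_r$.

Choose $p_1,\dots,p_r>0$ in turn, each sufficiently small given its predecessors, and set $\ell_j^\pm=\lceil x^\pm/p_j\rceil$. By the Poisson limit, we can ensure (1) together with
$$\Pr[\mathrm{Bin}(\ell_j^\pm-1,p_j)=1]\ge\frac\rho2,\qquad nL\sum_ip_i\le\frac\epsilon3,\qquad \ell_j^+\sum_{i>j}p_i\le\frac\epsilon3 . \tag{10}$$

For $\mathbf b\in A_1\times\dots\times A_r$ and $0\le j\le r$, let $\mu_j$ put mass $p_i$ on $b_i$ for each $i\le j$, and the remaining mass on $x_0$. The ensemble $\mathcal P^{\mathbf b}$ has background $\mu_r$, uniform planted positions, and a needle uniform on $U\setminus\{b_1,\dots,b_r\}$. It is admissible by Definition 3.4.

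**An idealized experiment.** Fix $j$ and $\ell\in\{\ell_j^-,\ell_j^+\}$. Modify the experiment so that all needles are uniform on $U$, the training background is $\mu_0$, and the test background is $\mu_j$. By (10), the joint law of all the data changes in total variation by at most
$$\frac{n+1}M+nL\sum_ip_i+\ell_j^+\sum_{i>j}p_i\le\epsilon .$$
In the idealized experiment, the law of $\hat h$ does not depend on $\mathbf b$, and the risk depends only on $b_1,\dots,b_j$. It therefore suffices to choose $b_1,\dots,b_r$ in turn so that the idealized risk exceeds $2\epsilon$ at both $\ell_j^-$ and $\ell_j^+$.

**Choosing $b_j$.** Fix $b_1,\dots,b_{j-1}$. For distinct $a,b\in A_j$, let $e_\ell(a,b)$ be the idealized expected loss when $b_j=b$, conditioned on the needle being $a$ and on $b$ occurring exactly once in the background.

Under this conditioning, $a$ and $b$ occupy a uniformly random ordered pair of positions. The other tokens are i.i.d. from a distribution that involves neither $a$ nor $b$. Exchanging the roles of $a$ and $b$ thus leaves the law of the input unchanged. By the triangle inequality,
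$$e_\ell(a,b)+e_\ell(b,a)\ge|g^\star(a)-g^\star(b)|. \tag{11}$$

Put $\bar e_\ell(b)=\frac1M\sum_{a\in A_j\setminus\{b\}}e_\ell(a,b)$ and $T_\ell=\{b\in A_j:\bar e_\ell(b)<1/24\}$. Suppose that $|T_\ell|\ge M/2$. Then each member of $T_\ell$ differs in label from at least $M/4$ other members. By (11),
$$\sum_{b\in T_\ell}\bar e_\ell(b)\ge\frac1M\cdot\frac{|T_\ell|\,M}8\cdot\frac13=\frac{|T_\ell|}{24},$$
which contradicts the definition of $T_\ell$. So $|T_\ell|<M/2$ for both values of $\ell$, and we can choose $b_j$ outside both sets. By (10), the idealized risk at each of the two lengths is then at least
$$\frac1r\cdot\frac\rho2\cdot\frac1{24}=\frac{100\,\epsilon}{48}>2\epsilon .$$

**General $k$.** Add a marker token $\#$ to the vocabulary of the class $\mathcal K_r$ from Section 3.1. Replace each key $K$ by the set of $k$-tuples consisting of $k-1$ markers and one element of $K$, in any order. The new class has VC dimension $r$ and has $(r,M)$-configurations for all $M$. So its neighborliness is $r$.

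Pad each needle with $k-1$ markers, placing the original token in a uniformly random slot and keeping its label. The padded ensembles are admissible. A padded sample of length $\ell+k-1$ is an original sample of length $\ell$ with markers inserted at uniformly random positions. Any learner for the padded problem therefore gives a learner for the original problem, with lengths shifted by $k-1$. The lengths $\ell_j^\pm$ can be taken arbitrarily large, and (1) holds with slack, so the shift preserves (1). ∎

### D.2 Proof of Theorem 4.4

Take one of the $(1,M)$-configurations $(x_0,A)$ labeled above, and choose $p>0$, so that $(n+1)/M+nLp\le1/600$. We use admissible ensembles with uniform positions and a needle uniform on $A\setminus\{b\}$ for some $b\in A$. The background is either constantly $x_0$, or equal to $b$ with probability $p$ and to $x_0$ otherwise.

At a cost of $1/600$ in risk at every length, we may suppose that all needles are uniform on $A$ and that the training background is constantly $x_0$. The law of the output $\hat h=h_{g_0,g_1}$ then does not depend on which of these ensembles is used. Let $k'$ be its sparsity. Call $a\in A$ *visible* if $g_0(S,x)>-\infty$ for some $S$ and some $x\in\{x_0,a\}^{k'}$. We will use the fact that any real number is at distance less than $1/6$ from at most one of the four labels.

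*Case 1: some $b\in A$ is visible with probability at least $1/2$.* Use the background that contains this $b$, and fix an output $\hat h$ for which $b$ is visible.

If the score is position-independent, then the fraction of $k'$-sets carrying any given word in $\{x_0,b\}^{k'}$ converges in probability to a positive constant. The fraction of sets containing the planted position tends to $0$. If the score is local and relative, the same statements hold among the translates of each of the finitely many relevant shapes of $S$. In both cases only finitely many scores occur, and at least one background word has a finite score.

Hence $\hat h(X)$ converges in probability to a constant that does not depend on the needle. By Fatou's lemma, the limit inferior of the risk is at least $\frac12\cdot\frac34\cdot\frac16=\frac1{16}$.

*Case 2: every $a\in A$ is visible with probability less than $1/2$.* Use the constant background. Whenever the needle is not visible, all scores are $-\infty$. The output is then the uniform average of the values, which tends to $g_1(x_0,\dots,x_0)$.

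The expected fraction of invisible needles exceeds $1/2$. At most a quarter of all needles have a label at distance less than $1/6$ from this limit. So the limit inferior of the risk is at least $(\frac12-\frac14)\cdot\frac16=\frac1{24}$.

In both cases, the true risk satisfies $\liminf_{\bar L\to\infty}R(\bar L)\ge\frac1{24}-\frac1{600}=\frac1{25}$. ∎
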